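# Mesh-Independent Superlinear Convergence of Sequential Quadratic Programming with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time stepping turns an optimal control problem for a dynamic complementarity system into a mathematical program with complementarity constraints (MPCC). The local theory of Newton-type MPCC methods treats one mesh at a time. Refining the mesh is known to be harmful, because discrete sensitivities can stay wrong and spurious local minimizers accumulate.

We prove a mesh-independence principle for sequential quadratic programming with complementarity constraints (SQPCC). It covers systems with a nonlinear drift and a monotone linear complementarity law, including discontinuous and underactuated ones. For almost every linear cost term and forcing, SQPCC converges locally and superlinearly in function space to every local minimizer. On implicit Euler meshes it has the same convergence radius and obeys the same superlinear error bound, down to a level that vanishes with the step size. No constraint qualification, second-order condition, strict complementarity or hypothesis on the switching structure is imposed.

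Each iteration solves two quadratic subproblems with complementarity constraints, globally within a fixed trust region. The first gives the usual step. The second gives a multiplier that approaches the true sensitivity even when the ordinary discrete multipliers do not. An example shows that arbitrary S-stationary subproblem solutions would not suffice.

## 1 Introduction

This paper concerns optimal control problems governed by a dynamic complementarity system:

$$
\begin{aligned}
\min_{x,u,z}\quad & J(x,u):=\int_0^1\ell(x)\,dt+c(x,u)\\
\text{s.t.}\quad & \dot x=a(x)+Bu+Ez+p,\qquad x(0)=x_{\rm in},\\
& 0\le z\perp Gx+Dz+q\ge0,\qquad u(t)\in U .
\end{aligned}\tag{1.1}
$$

The state $x$ takes values in $\mathbb R^n$, the functions $a$ and $\ell$ are smooth, and $p\in L^2$ is a forcing. The linear-quadratic part of the cost is

$$
c(x,u)=\tfrac12\int_0^1u^\top Qu\,dt+\tfrac12x(1)^\top Q_1x(1)-\int_0^1b^\top dx ,
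$$

with a continuous function $b$. After integration by parts, the last term includes the usual linear running and terminal costs. Relays, dry friction with fixed normal load, piecewise linear compliant contact and projected dynamics on polyhedra can be modeled in this way.

The implicit Euler method turns (1.1) into a mathematical program with complementarity constraints (MPCC). Fast local convergence for MPCCs is known for piecewise sequential quadratic programming (SQP) [12] and for SQP applied to nonlinear programming reformulations [9].

Scholtes [21] proposed to linearize only the smooth functions, so that each subproblem is a quadratic program with complementarity constraints (QPCC). This is the SQPCC method. Nurkanović [13] analyzes it near a strongly stationary (S-stationary) point. He assumes the MPCC linear independence constraint qualification (MPCC–LICQ) and a strong second-order condition, and obtains a rapidly convergent sequence of S-stationary QPCC points. A main motivation there, and in [15], is the control of complementarity systems, where the iterates must be able to change the switching sequence.

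These results concern a fixed MPCC, and their neighborhoods depend on its active-set structure. They leave open whether any neighborhood survives as the step size tends to zero. For smooth problems this question is answered by mesh-independence principles [1, 7], which have been extended to semismooth optimality systems [11]. Recent SQP results in function spaces [5, 25] still require differentiable problem functions, and the composite theory of [10] requires the nonsmooth part to be convex.

For (1.1) there is reason to expect a negative answer. Stewart and Anitescu [24] showed that time-stepping sensitivities of discontinuous systems can be wrong however small the step is. As a result, MPCC solvers can stop far from a true solution [14]. The established remedies alter the discretization, by smoothing [24] or by detecting the switches [16]. The theory of switch detection assumes finitely many, suitably regular switches.

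We show that SQPCC satisfies a mesh-independence principle on the unaltered discretization, whatever the switching structure.

### 1.1 Contributions

1. Theorems 3.2 and 4.2 together form the main result. For almost every $(b,p)$, SQPCC converges locally Q-superlinearly to every local minimizer of (1.1). The convergence radius is independent of the mesh. Accuracy $\tau$ is reached in $o(\log(1/\tau))$ iterations, uniformly over all meshes fine enough for that accuracy. We know of no earlier result of this kind for time-stepping MPCCs.

2. Definition 3.1 introduces a regularity condition that involves only objective values. Unlike conditions on derivatives, it passes to the discrete problems with a vanishing error. Theorem 3.2 shows that it holds for almost all data.

3. Proposition 2.3 shows that the state depends Lipschitz continuously on the forcing in the total variation norm, uniformly in the step size. For the stop operator of a polyhedron, the continuous-time estimate is due to Desch and Turi [6].

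4. Proposition 4.3 shows that, on an open set of data, mesh independence fails if the QPCC solver may return an arbitrary S-stationary point or local minimizer.

Accordingly, our method asks more of the QPCC solver than [13] does. We bound the number of QPCCs, not the cost of solving them.

Several tools are borrowed. Generic regularity under linear and right-hand-side perturbations is classical in finite dimensions [8, 22, 23]. Our proof of it combines the theorem of Phelps [17] with a Gaussian version of the touching-paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate [3]. The multiplier subproblem has the form used in stabilized SQP [27], and it rests on the relation between augmented Lagrangians and value functions [18].

### 1.2 Outline

Section 2 collects properties of the dynamics and their discretization. Section 3 defines regular minimizers and proves that regularity is generic. Section 4 states the method, proves convergence and discusses the example of Stewart and Anitescu. Section 5 lists open questions.

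### 1.3 Notation

The Euclidean norm is $|\cdot|$, the norm of $L^k(0,1)$ is $\|\cdot\|_k$, and $\|x\|_{BV}=\sup|x|+\operatorname{Var}(x)$. A *modulus* is a nondecreasing nonnegative function that tends to zero at zero. The letter $C$ denotes constants that may change from line to line and never depend on the mesh.

The step size is $h=2^{-j}$, with grid points $t_i=ih$. The value $h=0$ denotes the continuous problem. A discrete state $(x_i)$ is identified with the step function equal to $x_{i+1}$ on $(t_i,t_{i+1}]$ and to $x_{\rm in}$ at $t=0$. Thus $\int b^\top dx=\sum_i b(t_i)^\top(x_{i+1}-x_i)$.

## 2 Preliminaries on dynamic complementarity systems

We eliminate $z$ by setting

$$
\mathcal A(x)=\{-Ez\mid 0\le z\perp Gx+Dz+q\ge0\}.
$$

The graph of $\mathcal A$ is a finite union of polyhedra. The following assumptions hold throughout.

**(A1)** The operator $\mathcal A+\mu I$ is maximal monotone for some $\mu\ge0$, and $\mathcal A(x_{\rm in})\ne\emptyset$.

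**(A2)** The function $a$ is $C^4$ with bounded derivatives of orders one to four. The function $\ell$ is $C^3$ with bounded derivatives of orders two and three.

**(A3)** The set $U$ is a nonempty convex polytope, and $Q$ is symmetric positive semidefinite.

Assumption (A1) holds whenever $D$ is a P-matrix, since $\mathcal A$ is then a Lipschitz function. It also holds if $E=G^\top$, $D+D^\top\succeq0$ and $\mathcal A(x_{\rm in})\neq\emptyset$; cf. [4]. No rank condition is imposed on $B$, and $Q=0$ is allowed.

### 2.1 Function spaces

Let $\psi_1,\psi_2,\dots$ be the orthonormal Haar basis of $L^2(0,1;\mathbb R^n)$, ordered by level $j(i)\ge0$. The levels up to $j$ span the space $\mathcal S_j$ of step functions on the mesh $2^{-j}$. We measure states in a Hilbert space $X$ and residuals in a Hilbert space $Y$, with norms

$$
\|x\|^2=\sum_i2^{7j(i)/8}(x,\psi_i)_{L^2}^2,\qquad
\|r\|_Y^2=\sum_i2^{j(i)/10}(r,\psi_i)_{L^2}^2 .
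$$

These are Haar versions of the Sobolev norms of orders $7/16$ and $1/20$. On a mesh they can be evaluated in $O(1/h)$ operations. Averaging over mesh intervals is an orthogonal projection in both spaces.

Define $f(x)=\int_0^1\ell(x)\,dt$ and $F(x)=a(x(\cdot))$. The next lemma supplies the counterpart of the $\omega$-condition in [13].

**Lemma 2.1.**

(a) *The embeddings $BV\subset X$ and $Y\subset L^2$ are compact.*

(b) *The maps $f:X\to\mathbb R$ and $F:X\to Y$ are twice differentiable, and their second derivatives are Lipschitz on bounded sets.*

*Proof.* A Haar function of level $j\ge1$ has mean zero and $L^1$ norm $2^{(1-j)/2}$. For a fixed level and coordinate, the supports do not overlap. Hence

$$
\sum_{j(i)=j}|(x,\psi_i)_{L^2}|\le C2^{-j/2}\|x\|_{BV}.\tag{2.1}
$$

The level-$j$ part of $x$ therefore has $X$ norm at most $C2^{-j/16}\|x\|_{BV}$, which gives the first compact embedding. The second is compact because the weights tend to infinity.

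For (b), put

$$
N(v)=\|v\|_8+\sup_j2^{j/16}\operatorname{dist}_{L^8}(v,\mathcal S_j).
$$

On $\mathcal S_j$ we have $\|v\|_8\le2^{3j/8}\|v\|_2$. Applying this to each level gives $N(v)\le C\|v\|$. For a Lipschitz function $\varphi$ we also have $N(\varphi(v))\le C(1+N(v))$.

For four scalar functions, Hölder's inequality gives

$$
\|v_1v_2v_3v_4\|_2+\sup_j2^{j/16}\operatorname{dist}_{L^2}(v_1v_2v_3v_4,\mathcal S_j)\le C\prod_iN(v_i).
$$

Since $1/20<1/16$, the same bound holds for $\|v_1v_2v_3v_4\|_Y$. Taking unused factors equal to one, we obtain

$$
\|a^{(i)}(x)[d_1,\dots,d_i]\|_Y\le C(1+\|x\|)\|d_1\|\cdots\|d_i\|,\qquad 0\le i\le3 .
$$

The pointwise Taylor formula with integral remainder now proves the claim for $F$. For $f$ it follows from $X\subset L^3$. ∎

### 2.2 Stability of solutions

We need a known property of products of projections; see [26] for more general results. A short proof is included.

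**Lemma 2.2.** *For a finite family $\mathcal P$ of orthogonal projectors on $\mathbb R^n$, there is a norm $|\cdot|_*$ such that*

$$
|Pd|_*+|Pd-d|\le|d|_*\qquad\text{for all }P\in\mathcal P,\ d\in\mathbb R^n .
$$

*Proof.* Consider finite sequences $d_{i+1}=P_id_i$ with $P_i\in\mathcal P$ and $d_0=d$. Define $|d|_*$ as $|d|$ plus the supremum of their lengths $\sum_i|d_{i+1}-d_i|$. If the supremum is finite, this is a norm with the required property.

We prove finiteness by induction on $|\mathcal P|$, the empty family being trivial. The component of $d$ in the intersection of all ranges never changes, so we may assume it is zero. Cut a sequence into consecutive minimal blocks that use every projector, followed by an incomplete block. By induction, the length of each block is at most $C$ times the norm of its first vector. It thus suffices to show that a complete block reduces the norm by a fixed factor.

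Let a complete block start at norm one and end at norm $\sqrt{1-\beta^2}$. By Pythagoras' theorem, each of its steps has length at most $\beta$. Let $L$ be the intersection of the ranges used so far in the block. Reusing a projector does not increase the distance to $L$. When a new projector $P$ is applied to $d_i$, we have

$$
\operatorname{dist}(Pd_i,L\cap\operatorname{ran}P)\le\operatorname{dist}(d_i,L\cap\operatorname{ran}P)\le C(\operatorname{dist}(d_i,L)+\beta).
$$

This happens $|\mathcal P|$ times. At the end of the block we get $\sqrt{1-\beta^2}\le C\beta$, so $\beta$ is bounded away from zero. ∎

To treat the nonlinear and the linearized dynamics together, let $\Gamma(t,x)$ be measurable in $t$ and $\Lambda$-Lipschitz in $x$, with $\Gamma(\cdot,0)\in L^2$. For $v\in L^2$, consider the inclusion and its implicit Euler scheme, both started at $x_{\rm in}$:

$$
\dot x\in\Gamma(t,x)+v-\mathcal A(x),\qquad
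x_{i+1}-x_i\in\int_{t_i}^{t_{i+1}}\big(\Gamma(t,x_{i+1})+v\big)dt-h\mathcal A(x_{i+1}).\tag{2.2}
$$

Parts (a) and (c) below follow from standard monotonicity arguments [2]. Part (b) uses the polyhedral structure in an essential way.

**Proposition 2.3.** *There are $h_0,K>0$, depending only on $\mathcal A$ and $\Lambda$, such that the following holds for $0\le h\le h_0$.*

(a) *Problem (2.2) has a unique solution $S_h(v)$, and $S_h(0)$ is bounded in $BV$ uniformly in $h$.*

(b) *$\|S_h(v)-S_h(v')\|_{BV}\le K\|v-v'\|_1$ for all $v,v'\in L^2$.*

(c) *Let $h_\nu\to0$, where $h_\nu=0$ is allowed, and let $v_\nu\rightharpoonup v$ in $L^2$. Then $x_\nu=S_{h_\nu}(v_\nu)$ converges to $x=S_0(v)$ uniformly and in $X$. Moreover, $\int b^\top dx_\nu\to\int b^\top dx$ for every continuous $b$.*

*Proof.* After adding $\mu x$ to both $\Gamma$ and $\mathcal A$, we may assume that $\mathcal A$ is maximal monotone.

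**Part I: existence and convergence.** The resolvent $\mathcal R=(I+h\mathcal A)^{-1}$ is nonexpansive. For $h\Lambda<1$, each Euler step therefore has a unique solution by the contraction principle.

Hoffman's error bound, applied to each polyhedron of the graph, gives $\zeta_i\in\mathcal A(x_i)$ with $|\zeta_i|\le C(1+|x_i|)$. Since $x_i=\mathcal R(x_i+h\zeta_i)$,

$$
|x_{i+1}-x_i|\le\int_{t_i}^{t_{i+1}}|\Gamma(t,0)+v|\,dt+Ch(1+|x_i|+|x_{i+1}|).
$$

By Gronwall's lemma, the piecewise linear interpolants are bounded in $H^1$ when $v$ is bounded in $L^2$.

In the situation of (c) with $h_\nu>0$, a subsequence of the interpolants thus converges weakly in $H^1$ and uniformly. The step functions have the same uniform limit. The selections of $\mathcal A(x_\nu)$ in (2.2) converge weakly in $L^2$, so by maximal monotonicity the limit solves the inclusion.

Monotonicity and Gronwall's lemma show that this solution is unique, so the whole sequence converges. The continuous solutions inherit the $H^1$ bound, and the same argument then covers $h_\nu=0$. The remaining assertions of (c) follow from the $BV$ bound, Lemma 2.1(a) and Helly's theorem.

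**Part II: the resolvent.** The map $(x,\zeta)\mapsto x+h\zeta$ is a bijection from the graph of $\mathcal A$ onto $\mathbb R^n$. The images of the $n$-dimensional polyhedra of the graph have a closed and dense union, so they cover $\mathbb R^n$. On each of these images, $\mathcal R$ is affine.

Let $W\subset\mathbb R^{2n}$ be the direction space of one such polyhedron, and let $L$ be its projection onto the first factor. Monotonicity gives $x^\top\zeta\ge0$ on $W$. It follows that $\{\zeta\mid(0,\zeta)\in W\}\subset L^\perp$, with equality because $\dim W=n$. Hence

$$
W=\{(x,Ax+\zeta)\mid x\in L,\ \zeta\in L^\perp\}
$$

for a monotone linear map $A:L\to L$. The corresponding linear part of $\mathcal R$ is $(I+hA)^{-1}P=P+O(h)$, where $P$ is the orthogonal projector onto $L$.

These projectors form a finite family that does not depend on $h$. Let $|\cdot|_*$ be its norm from Lemma 2.2. The difference $w=\mathcal R(y)-\mathcal R(y')$ is a convex combination of the linear parts applied to $y-y'$. By convexity,

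$$
|w|_*+|w-(y-y')|\le(1+Ch)|y-y'|_* .\tag{2.3}
$$

**Part III: the Lipschitz estimate.** Let $d_i$ be the difference of the two discrete solutions, and let $k_i$ be the difference of the two integrals in (2.2). Then

$$
|d_{i+1}|\le|d_i|+|k_i|,\qquad |k_i|\le h\Lambda|d_{i+1}|+\int_{t_i}^{t_{i+1}}|v-v'|\,dt .
$$

Gronwall's lemma gives $\max_i|d_i|+\sum_i|k_i|\le C\|v-v'\|_1$. By (2.3),

$$
|d_{i+1}-d_i-k_i|\le(1+Ch)|d_i+k_i|_*-|d_{i+1}|_* .
$$

Summing over $i$ proves (b) for $h>0$. The case $h=0$ follows from (c) and the lower semicontinuity of the variation. ∎

Let $\mathcal U$ be the set of measurable controls with values in $U$. It is weakly compact in $L^2$. For $u\in\mathcal U$ and a residual $r\in Y$, let $\xi_h(u,r)$ be the solution of (2.2) with $\Gamma=a$ and $v=Bu+p+r$. Put

$$
\Phi_h(u,r)=J(\xi_h(u,r),u).
$$

Problem (1.1) is the minimization of $\Phi_0(\cdot,0)$, and its discretization is the minimization of $\Phi_h(\cdot,0)$ over step functions. We measure the discretization error by

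$$
\delta_h=\sup_{u\in\mathcal U,\ \|r\|_Y\le1}\Big(\|\xi_h(u,r)-\xi_0(u,r)\|+|\Phi_h(u,r)-\Phi_0(u,r)|\Big).\tag{2.4}
$$

Then $\delta_0=0$ and $\delta_h\to0$ as $h\to0$. Indeed, any sequence $(u_\nu,r_\nu)$ has a weakly convergent subsequence. Along it, Proposition 2.3(c) gives the same limit for both states in (2.4), and the control cost cancels in the difference.

## 3 Regular local minimizers

### 3.1 Regularity and local optimality

A feasible pair $(\bar x,\bar u)$ is a *local minimizer* if it is optimal among the feasible pairs with $\|x-\bar x\|_\infty$ sufficiently small. By Proposition 2.3(c), the set of feasible states is compact in both the uniform norm and the $X$ norm. The two topologies therefore agree on it, and either norm may be used in the definition. The same proposition shows that a global minimizer exists.

**Definition 3.1.** A local minimizer $(\bar x,\bar u)$ with value $\bar J$ is *regular* if there exist $\bar\lambda\in Y$, $\alpha>0$, $\Delta_0\in(0,1]$ and a modulus $\theta$ such that the following two conditions hold whenever $\|r\|_Y\le\Delta_0$.

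Every $u\in\mathcal U$ with $\|\xi_0(u,r)-\bar x\|\le\Delta_0$ satisfies

$$
\Phi_0(u,r)-(\bar\lambda,r)_Y-\bar J\ \ge\ \alpha\|\xi_0(u,r)-\bar x\|^2-\theta(\|r\|_Y)\|r\|_Y .\tag{3.1}
$$

At least one such $u$ satisfies

$$
\Phi_0(u,r)-(\bar\lambda,r)_Y-\bar J\ \le\ \theta(\|r\|_Y)\|r\|_Y .\tag{3.2}
$$

For $r=0$, inequality (3.1) is quadratic growth in the state. Together, the two inequalities make $\bar\lambda$ the gradient of the local optimal value with respect to the forcing. The control-to-state map need not be differentiable.

### 3.2 Regularity for almost all data

We identify $X$ with $\ell^2$ through the coordinates $x_{[i]}=2^{7j(i)/16}(x,\psi_i)_{L^2}$. Let $\mathcal G\supset X$ be the separable Banach space of sequences with

$$
|g|_{\mathcal G}=\sum_j2^{-j/16}\max_{j(i)=j}|g_i|<\infty .
$$

A sequence of independent standard normal variables lies in $\mathcal G$ almost surely, because the expected maximum on level $j$ is $O(\sqrt{j+1})$. For $g\in\mathcal G$ define

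$$
b_g(t)=\sum_ig_i\,2^{7j(i)/16}\int_t^1\psi_i,\qquad [g,x]=\sum_ig_ix_{[i]} .
$$

The first series is a reweighted Lévy–Ciesielski series. It converges uniformly, with $\|b_g\|_\infty\le C|g|_{\mathcal G}$. For a state $x$ of (1.1), estimate (2.1) and integration by parts give

$$
\sum_i|g_ix_{[i]}|\le C|g|_{\mathcal G}\|x\|_{BV},\qquad \int_0^1b_g^\top dx=[g,x]-[g,x_{\rm in}].\tag{3.3}
$$

**Theorem 3.2 (Generic regularity).** *Let $b_0$ be continuous and let $\varepsilon>0$. Set $b=b_0+\varepsilon b_g$, where the $g_i$ are independent standard normal variables. Let $p$ be a nondegenerate Gaussian random element of $L^2$, independent of $g$ and with arbitrary mean. Then, almost surely, every local minimizer of (1.1) is regular.*

Here nondegenerate means that every nonzero continuous linear functional has positive variance. Both perturbations may be arbitrarily small, and $p$ may have smooth paths. In particular, the conclusion holds for a dense set of data $(b,p)$.

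*Proof.* Part I establishes differentiability of some auxiliary value functions. Part II shows that the data at which a paraboloid touches the objective from below have full measure. Part III derives (3.1) and (3.2).

**Part I.** Consider the countable family of functions

$$
\chi(x)=k\max\{0,\|x-y\|-1/k'\},
$$

where $k,k'$ are positive integers and $y$ runs through a countable dense subset of $X$. Fix one of them, and write $J_g$ for the objective. For $\alpha\ge0$ define

$$
V_\alpha(g,p)=\min_{u\in\mathcal U}\big\{J_g(x,u)+\chi(x)-\alpha\|x\|^2\big\},\tag{3.4}
$$

where $x$ is the state generated by $u$ and $p$.

The minimum is attained by Proposition 2.3(c). The expression in braces is Lipschitz in $(g,x)$ on bounded subsets of $\mathcal G\times BV$, uniformly in $u$. By Proposition 2.3(b), $V_\alpha$ is therefore locally Lipschitz on $\mathcal G\times L^2$.

We use the following theorem of Phelps [17]: *a locally Lipschitz real function on a separable Banach space is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure.*

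Let $\mathcal D_\alpha$ be the set of $(g,p)$ at which $V_\alpha(g,\cdot)$ is Gâteaux differentiable. It is a Borel set, since differentiability of a locally Lipschitz function can be tested with countably many directions and steps. By Fubini's theorem, $\mathbb P(\mathcal D_\alpha)=1$.

**Part II.** Let $0<\alpha\le\varepsilon/2$ and $\gamma=2\alpha/\varepsilon$. Choose a compact set $\mathcal C\subset\mathcal D_\alpha$ with $\mathbb P(\mathcal C)\ge1-\alpha$.

Let $\Sigma$ be the set of triples $(g,p,x)$ such that $(g,p)\in\mathcal C$ and $x$ is an optimal state in (3.4). By Proposition 2.3(c) and the continuity of $V_\alpha$, the set $\Sigma$ is compact in $\mathcal G\times L^2\times X$. Hence

$$
\mathcal T_\alpha=\{(g+\gamma x,p)\mid(g,p,x)\in\Sigma\}
$$

is compact. We claim that $\mathbb P(\mathcal T_\alpha)\to1$ as $\alpha\to0$.

Let the superscript $N$ denote truncation to the first $N$ coordinates, and put

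$$
\mathcal T^N=\{(g+\gamma x^N,p)\mid(g,p,x)\in\Sigma\}.
$$

Fix $p$ and all coordinates of $g$ beyond the first $N$. Take two triples $(g,p,x)$ and $(\tilde g,p,\tilde x)$ in this section of $\Sigma$. Adding their optimality inequalities gives $[g-\tilde g,x-\tilde x]\ge0$. Therefore

$$
|(g^N+\gamma x^N)-(\tilde g^N+\gamma\tilde x^N)|\ge|g^N-\tilde g^N| .
$$

So $g^N+\gamma x^N\mapsto g^N$ is a well-defined nonexpansive map from the section of $\mathcal T^N$ onto the section of $\mathcal C$. Such a map cannot increase Lebesgue measure in $\mathbb R^N$.

Let $\varphi_N$ be the standard normal density on $\mathbb R^N$. All states satisfy $\|x\|_{BV}\le C(1+\|p\|_2)$. By (3.3) and $\gamma\le1$,

$$
\varphi_N(g^N+\gamma x^N)\ge\varphi_N(g^N)\,e^{-\gamma M(g,p)},\qquad M(g,p)=C(1+|g|_{\mathcal G})(1+\|p\|_2)^2,
$$

with $C$ independent of $N$ and $\alpha$. We apply the measure comparison to the superlevel sets of the two sides. Integrating over the level, and then over the fixed variables, gives

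$$
\mathbb P(\mathcal T^N)\ge\mathbb E\big[\mathbf 1_{\mathcal C}\,e^{-\gamma M}\big]\ge\mathbb E\big[e^{-\gamma M}\big]-\alpha .
$$

Since $\Sigma$ is compact, $x^N\to x$ uniformly on $\Sigma$. Thus every neighborhood of the compact set $\mathcal T_\alpha$ contains $\mathcal T^N$ for large $N$, and the same lower bound holds for $\mathbb P(\mathcal T_\alpha)$. The claim follows by dominated convergence.

Consequently, almost every $(g,p)$ has the following property for all $\chi$ simultaneously: it belongs to $\mathcal D_0$, and to $\mathcal T_\alpha$ for some $\alpha>0$.

**Part III.** Fix such data and a local minimizer $(\bar x,\bar u)$. Choose $k'$ so that $(\bar x,\bar u)$ is optimal for $\|x-\bar x\|\le4/k'$, and choose $y$ with $\|y-\bar x\|<1/(2k')$. Then $\chi$ vanishes near $\bar x$. The objective is bounded below on the feasible set. Hence, for large $k$, the pair $(\bar x,\bar u)$ minimizes $J_g+\chi$ globally.

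For this $\chi$, write $g=g'+\gamma x^*$ with $(g',p,x^*)\in\Sigma$. By (3.3), the functions

$$
J_g(x,u)-\alpha\|x-x^*\|^2\qquad\text{and}\qquad J_{g'}(x,u)-\alpha\|x\|^2
$$

differ by a constant. With $x=\xi_0(u,r)$, define

$$
V^+(r)=\min_u\{J_g(x,u)+\chi(x)\},\qquad V^-(r)=\min_u\{J_g(x,u)+\chi(x)-\alpha\|x-x^*\|^2\}.
$$

Both functions are Gâteaux differentiable at $0$ in $L^2$, because $(g,p)\in\mathcal D_0$ and $(g',p)\in\mathcal D_\alpha$. Clearly $V^-\le V^+$. Since $V^-(0)$ is attained at the state $x^*$,

$$
V^+(0)\le V^-(0)\le V^+(0)-\alpha\|\bar x-x^*\|^2 .
$$

Hence $x^*=\bar x$ and $V^-(0)=V^+(0)=\bar J$. The two functions touch at $0$, so their derivatives there coincide.

For a Lipschitz function, the Gâteaux limit is uniform on compact sets of directions. The unit ball of $Y$ is compact in $L^2$, so there is $\bar\lambda\in Y$ with

$$
V^\pm(r)=\bar J+(\bar\lambda,r)_Y+o(\|r\|_Y).
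$$

The expansion of $V^-$ gives (3.1) on a ball where $\chi=0$. A control attaining $V^+(r)$ satisfies (3.2), since $\chi\ge0$. Its state lies in that ball for small $r$, because $\alpha\|x-\bar x\|^2\le V^+(r)-V^-(r)$. ∎

## 4 Sequential quadratic programming with complementarity constraints

### 4.1 Method statement

Let $\mathcal L(x,\lambda)=f(x)+(\lambda,F(x))_Y$. At an iterate $(x^k,\lambda^k)\in X\times Y$, let $H^k$ be a symmetric bilinear form on $X$ satisfying the $\kappa$-condition

$$
\|H^k-\nabla^2_{xx}\mathcal L(x^k,\lambda^k)\|\le\kappa^k .
$$

For $\sigma>0$, and with $d=x-x^k$, the subproblem $\mathrm{QPCC}_\sigma$ is

$$
\begin{aligned}
\min_{x,u,z,s}\quad & f'(x^k)d+\tfrac12H^k[d,d]+c(x,u)-(\lambda^k,s)_Y+\tfrac1{2\sigma}\|s\|_Y^2\\
\text{s.t.}\quad & \dot x=F(x^k)+F'(x^k)d+Bu+Ez+p+s,\qquad x(0)=x_{\rm in},\\
& 0\le z\perp Gx+Dz+q\ge0,\qquad u(t)\in U,\\
& \|d\|\le\Delta,\qquad\|s\|_Y\le\Delta .
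\end{aligned}\tag{4.1}
$$

In $\mathrm{QPCC}_0$ the variable $s$ is deleted, which gives the ordinary SQPCC subproblem with a trust region. The two norm bounds only localize the problem. On a mesh, each ball may be replaced by an inscribed polyhedron containing the ball of half the radius, with the same proofs.

For $h>0$, the iterates and unknowns are step functions and the dynamics are discretized as in (2.2). Allowing arbitrary $u\in\mathcal U$ and $s\in Y$ would not change the optimal value. Indeed, averaging them preserves the state and the constraints, and does not increase the objective.

**The method.** Fix a tolerance $\tau\ge0$. To *solve* a subproblem means to find a feasible point whose objective is within $\tau^3$ of the minimum. For $k=0,1,\dots$:

1. Solve $\mathrm{QPCC}_0$ at $(x^k,\lambda^k)$, and call the result $(x^{k+1},u^{k+1})$.
2. Set $\sigma_k=\max\{\|x^{k+1}-x^k\|,\tau\}$. If $\sigma_k=0$, stop.
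3. Solve $\mathrm{QPCC}_{\sigma_k}$ at $(x^k,\lambda^k)$, and set $\lambda^{k+1}=\lambda^k-s/\sigma_k$.

Step 3 measures the slope of the optimal value over a distance of order $\sigma_k$. This distance tends to zero with the error and the tolerance, but it stays much larger than both the linearization error and $\delta_h$. The grid-scale oscillations that spoil the ordinary multipliers therefore have little effect on $\lambda^{k+1}$.

### 4.2 Local convergence

We first estimate the solution of a single subproblem. Write

$$
e=\|x^k-\bar x\|,\qquad l=\|\lambda^k-\bar\lambda\|_Y .
$$

For a feasible point of (4.1), write

$$
e_+=\|x-\bar x\|,\qquad l_+=\|\lambda^k-s/\sigma-\bar\lambda\|_Y .
$$

If $\sigma=0$, we put $s=0$ and $l_+=0$.

**Lemma 4.1.** *Let $(\bar x,\bar u)$ be a regular local minimizer. There are constants $\Delta,\kappa_*,\rho_*,C_1>0$ and a modulus $\eta$, all independent of $h\le h_0$, with the following property. Suppose that*

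$$
\kappa^k+l\le\kappa_*,\qquad e^2+\sigma\le\rho^2,\qquad\delta_h\le\rho^3,\qquad0<\rho\le\rho_* .
$$

*Then $\mathrm{QPCC}_\sigma$ has a minimizer. Every feasible point whose objective is within $\rho^3$ of the minimum satisfies*

$$
e_+^2+\sigma l_+^2\le C_1(\kappa^k+l)e^2+\eta(\rho)\rho^2,\qquad \Phi_0(u,0)\le\bar J+C_1\rho^2 .\tag{4.2}
$$

*Proof.* Part I rewrites the objective, Part II constructs a good feasible point, and Part III bounds all nearly optimal points. The constants $C$ do not depend on $\Delta,\kappa_*\le1$. We choose $\rho_*\le\Delta$ last.

**Part I.** Define the linearization errors

$$
\begin{aligned}
R(x)&=F(x)-F(x^k)-F'(x^k)d,\\
\mathcal E(x)&=f(x^k)+f'(x^k)d+\tfrac12H^k[d,d]-f(x)-(\bar\lambda,R(x))_Y .
\end{aligned}
$$

By Lemma 2.1(b), for $\|d\|\le1$,

$$
\|R(x)\|_Y\le C\|d\|^2,\qquad\|R'(x)\|\le C\|d\|,\qquad|\mathcal E(x)|\le C(\kappa^k+l+\|d\|)\|d\|^2 .\tag{4.3}
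$$

A feasible point of (4.1) satisfies $x=\xi_h(u,r)$ with $r=s-R(x)$. Completing the square shows that its objective equals, up to an additive constant,

$$
m=J(x,u)-(\bar\lambda,r)_Y-\bar J+\tfrac\sigma2l_+^2+\mathcal E(x).\tag{4.4}
$$

**Part II.** Put $\hat s=\sigma(\lambda^k-\bar\lambda)$ and $\hat r=\hat s-R(\bar x)$. Then $\|\hat r\|_Y\le C_0\rho^2$ for a constant $C_0$. Define

$$
\eta_0=\big(\theta(C_0\rho^2)+\rho\big)^{1/2},
$$

so that $\rho\le\eta_0\le1$ for small $\rho_*$.

Let $\hat u$ satisfy (3.2) for $\hat r$, and let $\hat x=\xi_h(\hat u,\hat r)$. Combining (3.1), (3.2) and $\delta_h\le\rho^3$ gives

$$
J(\hat x,\hat u)-(\bar\lambda,\hat r)_Y-\bar J\le C\eta_0^2\rho^2,\qquad\|\hat x-\bar x\|\le C\eta_0\rho .\tag{4.5}
$$

The state $\hat x$ solves the linearized dynamics with control $\hat u$ and $s=\hat s+R(\hat x)-R(\bar x)$. Let $\tilde x$ solve them with control $\hat u$ and $s=\hat s$.

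The linearized drift has Lipschitz constant at most $\sup|a'|$, so Proposition 2.3(b) applies with a constant independent of $x^k$. Together with (4.3) and (4.5), it yields

$$
\|\tilde x-\hat x\|_{BV}\le C\|R(\hat x)-R(\bar x)\|_Y\le C\eta_0\rho^2 .
$$

In particular $\|\tilde x-\bar x\|\le C\eta_0\rho$. The residual $\tilde r=\hat s-R(\tilde x)$ therefore satisfies $\|\tilde r-\hat r\|_Y\le C\eta_0\rho^2$.

For small $\rho_*$, the point $(\tilde x,\hat u,\hat s)$ is feasible, and it has $l_+=0$. Both $\hat x$ and $\tilde x$ lie in a fixed bounded subset of $BV$, on which $J(\cdot,\hat u)$ is Lipschitz. Using $\|\tilde x-x^k\|\le e+C\eta_0\rho$ in (4.3), we find that this point has

$$
m\le C\big[(\kappa^k+l)e^2+\eta_0\rho^2\big].\tag{4.6}
$$

A minimizer exists by compactness if $h>0$. If $h=0$, it exists by weak compactness in $(u,s)$ and Proposition 2.3(c).

**Part III.** Take a feasible point within $\rho^3$ of the minimum. It satisfies (4.6) with a larger constant. Put $Z=e_+^2+\sigma l_+^2$. We have

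$$
e_+\le2\Delta,\qquad\|d\|\le e+e_+,\qquad\|s\|_Y\le\sigma(l+l_+),\qquad\sigma l_+\le\tfrac12(\sigma+\sigma l_+^2).
$$

Hence (4.3) gives

$$
\|r\|_Y\le C\min\{\Delta,\rho^2+Z\},\qquad
|\mathcal E(x)|\le C\big[(\kappa^k+l)e^2+\rho^3+(\kappa_*+\Delta)Z\big].\tag{4.7}
$$

For small $\Delta$, inequality (3.1) applies to $(u,r)$. By (2.4), it implies

$$
J(x,u)-(\bar\lambda,r)_Y-\bar J\ge\alpha e_+^2-\theta(\|r\|_Y)\|r\|_Y-C\rho^3 .
$$

Inserting this into (4.4), and using (4.6) and (4.7), we obtain

$$
Z\le C\big[(\kappa^k+l)e^2+\eta_0\rho^2+\theta(\|r\|_Y)\rho^2\big]+C\big[\kappa_*+\Delta+\theta(C\Delta)\big]Z .
$$

Choose $\kappa_*$ and $\Delta$ so small that the last term is at most $Z/2$. Then $Z\le C\rho^2$, and (4.7) gives $\|r\|_Y\le C\rho^2$. Substituting this bound proves the first estimate in (4.2), with $\eta(\rho)=C(\eta_0+\theta(C\rho^2))$.

Finally, (4.4), (4.6) and (4.7) give $\Phi_h(u,r)\le\bar J+C\rho^2$. The second estimate now follows from Proposition 2.3(b) and (2.4). ∎

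We can now state the main convergence result. By Theorem 3.2, for almost all data it applies to every local minimizer of (1.1).

**Theorem 4.2 (Mesh-independent convergence of SQPCC).** *Let $(\bar x,\bar u)$ be a regular local minimizer. There are constants $\Delta,\bar\rho,\bar\kappa,C>0$ and a modulus $\vartheta$, all independent of $h$ and $\tau$, with the following property. Suppose that*

$$
0\le h\le h_0,\quad\delta_h^{1/3}\le\tau\le\bar\rho,\quad\kappa^k\le\bar\kappa\ \text{ for all }k,\quad\|x^0-\bar x\|\le\bar\rho,\quad\|\lambda^0-\bar\lambda\|_Y\le\bar\rho .
$$

*Then the method is well defined and can stop only at $\bar x$. Put $\rho_k=\max\{\|x^k-\bar x\|,\tau\}$ and $l_k=\|\lambda^k-\bar\lambda\|_Y$. For every choice of subproblem solutions,*

$$
\|x^{k+1}-\bar x\|\le\min\Big\{\tfrac12,\ C\sqrt{\kappa^k+l_k}+\vartheta(\rho_k)\Big\}\rho_k,\qquad l_{k+1}\le\vartheta(\rho_k),\tag{4.8}
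$$

*and $\Phi_0(u^{k+1},0)\le\bar J+C\rho_k^2$. In particular:*

(i) *If $h=\tau=0$ and the method does not stop, then $\lambda^k\to\bar\lambda$ and $x^k\to\bar x$ Q-linearly. If also $\kappa^k\to0$, then $x^k\to\bar x$ Q-superlinearly.*

(ii) *For a given sequence $\kappa^k\to0$, there are numbers $\beta_k\le\frac12$ with $\beta_k\to0$ such that*

$$
\|x^k-\bar x\|\le\max\{\bar\rho\,\beta_0\cdots\beta_{k-1},\ \tau\}.\tag{4.9}
$$

*These numbers do not depend on $h$, $\tau$, the starting point or the subproblem solutions.*

*Proof.* Take the constants from Lemma 4.1. Choose $\bar\kappa$ with $2\bar\kappa\le\kappa_*$ and $2C_1\bar\kappa\le1/16$. Define

$$
\vartheta(\rho)=\big(\rho+4\eta(\sqrt{2\rho})\big)^{1/2}.
$$

Choose $\bar\rho\le\min\{\frac12,\bar\kappa\}$ with $\sqrt{2\bar\rho}\le\rho_*$ and $\vartheta(\bar\rho)\le\min\{\frac14,\bar\kappa\}$. We show by induction that $\rho_k\le\bar\rho$ and $l_k\le\bar\kappa$.

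If $\rho_k=0$, letting $\rho\to0$ in Lemma 4.1 gives $x^{k+1}=\bar x$, and the method stops. Otherwise, apply the lemma to Step 1 with $\sigma=0$ and $\rho=\rho_k$. This gives the bound on $\Phi_0(u^{k+1},0)$ and

$$
\|x^{k+1}-\bar x\|\le\Big(\sqrt{C_1(\kappa^k+l_k)}+\sqrt{\eta(\rho_k)}\Big)\rho_k\le\tfrac12\rho_k ,
$$

which proves the first estimate in (4.8).

Considering separately the cases $\rho_k=\|x^k-\bar x\|$ and $\rho_k=\tau$, we deduce

$$
\tfrac12\rho_k\le\sigma_k\le\tfrac32\rho_k .
$$

Thus $\|x^k-\bar x\|^2+\sigma_k\le2\rho_k$, and the lemma applies to Step 3 with $\rho=\sqrt{2\rho_k}\ge\tau$. It gives

$$
\tfrac12\rho_k\,l_{k+1}^2\le\tfrac1{16}\rho_k^2+2\rho_k\,\eta(\sqrt{2\rho_k}).
$$

Hence $l_{k+1}\le\vartheta(\rho_k)\le\bar\kappa$. This closes the induction and proves (4.8) and (i).

For (ii), note that $\rho_{k+1}\le\max\{\rho_k/2,\tau\}$. If $k\ge1$ and $\rho_k>\tau$, it follows that $\rho_k\le2^{-k}\bar\rho$ and $\rho_{k-1}\le2^{1-k}\bar\rho$. Put $\beta_0=\frac12$ and

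$$
\beta_k=\min\Big\{\tfrac12,\ C\sqrt{\kappa^k+\vartheta(2^{1-k}\bar\rho)}+\vartheta(2^{-k}\bar\rho)\Big\},\qquad k\ge1 .
$$

Then (4.8) gives $\rho_{k+1}\le\max\{\beta_k\rho_k,\tau\}$ for all $k$, and (4.9) follows. ∎

Since $\delta_h\to0$, every tolerance $\tau\in(0,\bar\rho]$ is admissible on all sufficiently fine meshes. With exact Hessians, (4.9) shows that it is reached in $o(\log(1/\tau))$ iterations, however many complementarity pairs the mesh creates. The error is measured against the solution of the continuous problem. The proof never identifies an active set, so the iterates may keep changing their switching sequence.

### 4.3 On the example of Stewart and Anitescu

A controlled version of the example in [24] explains the two ways in which our method differs from the one analyzed in [13]. Consider

$$
\begin{aligned}
\min\quad&\tfrac12\int_0^1u^2\,dt-\int_0^1b\,dx\\
\text{s.t.}\quad&\dot x=3+u-z_1+p,\qquad x(0)=-1,\qquad|u|\le\tfrac12,\\
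&0\le z_1\perp z_2-x\ge0,\qquad0\le z_2\perp2-z_1\ge0 .
\end{aligned}\tag{4.10}
$$

The dynamics are $\dot x\in2-\operatorname{Sign}(x)+u+p$, and (A1)–(A3) hold. Spurious minimizers for such systems are discussed in [14, 24]. The next result shows that they survive the perturbations of Theorem 3.2.

**Proposition 4.3.** *Let $b$ and $p$ be continuous and sufficiently close to $1/4$ and $0$ in the uniform norm. Let $\bar x$ be a globally optimal state of (4.10). For every $\rho>0$ there is $\rho'>0$ such that, on all sufficiently fine meshes, the discrete MPCC has a strict local minimizer $x$ with*

$$
\rho'\le\|x-\bar x\|\le\rho .
$$

*This minimizer satisfies MPCC–LICQ and is S-stationary.*

*Proof.* Every feasible state is strictly increasing and crosses zero at the time $T$ determined by $\int_0^T(3+u+p)\,dt=1$. For fixed $T$, the cost is $\int(\frac12u^2-bu)\,dt$ plus a constant. Its minimizer is

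$$
u_T=b-\nu(T)\mathbf 1_{[0,T]},\qquad\nu(T)=\frac1T\Big(\int_0^T(3+b+p)\,dt-1\Big),
$$

provided $|u_T|\le\frac12$.

For $(b,p)=(1/4,0)$, this control is admissible for every attainable $T$, and its cost is $\frac1{2T}+\frac{153}{32}T$ plus a constant. The unique optimal time is $4/\sqrt{153}$, where $\nu=(13-\sqrt{153})/4\in(0,\frac14)$. For nearby data, compactness shows that the crossing time $\bar T$ of $\bar x$ is close to this value. Hence $\bar u=u_{\bar T}$, and for $T$ near $\bar T$ we have

$$
0<\nu(T)<b(T),\qquad\|u_T\|_\infty<\tfrac12 .
$$

Fix such a $T\ne\bar T$, and take grid points $t_i\to T$. The resolvent is the identity on $(-\infty,0]$, vanishes on $[0,2h]$, and subtracts $2h$ on $[2h,\infty)$. Put $y=-1+\int_0^{t_i}(3+u+p)\,dt$. For controls with $|y|$ sufficiently small, the discrete cost equals

$$
h\sum_j\big(\tfrac12u_j^2-b(t_j)u_j\big)+b(t_{i-1})\max\{y,0\}+\text{const}.
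$$

Set $u_j=b(t_j)-\nu_h$ for $j<i$ and $u_j=b(t_j)$ otherwise, with $\nu_h$ chosen so that $y=0$. Then $\nu_h\to\nu(T)$, so $0<\nu_h<b(t_{i-1})$ on fine meshes. This control therefore minimizes the strictly convex function above. The variables $x$ and $z$ are determined by $u$, so we obtain a strict local minimizer of the MPCC.

By Proposition 2.3(c), the corresponding states converge to the state of $u_T$. That state differs from $\bar x$ and tends to $\bar x$ as $T\to\bar T$. This proves the two bounds on the distance.

Each dynamic equation contains its own control variable, whose bounds are inactive. At each grid point, the active complementarity functions are $\{z_1,z_2\}$, $\{z_1,z_2,z_2-x\}$ or $\{z_2-x,2-z_1\}$, and their gradients are independent. Thus MPCC–LICQ holds, and under this condition local minimizers are S-stationary [20]. ∎

The discretization of (4.10) is itself a QPCC. Each minimizer in Proposition 4.3 is therefore a fixed point of exact-Hessian SQPCC if the solver may return any local minimizer or any S-stationary point. Under such a rule, no mesh-independent ball around $\bar x$ guarantees convergence. These data have positive probability when $b_0=1/4$ and $p$ is a Brownian motion. So Theorem 4.2 does not follow from generic regularity of the individual MPCCs in the sense of [19, 22].

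The same dynamics show why Step 3 is used. Take $U=\{0\}$, $b=1/4$ and $p=0$. In continuous time, a displacement of the state before the crossing changes $x(1)$ by one third of its size. For $h=2^{-j}$ with $j$ odd, one Euler step evaluates the resolvent at $h$, in the interior of its flat piece. The discrete sensitivity is then zero. The ordinary multipliers of the dynamics before the crossing thus vanish on all these meshes, even at the global solution, while the true sensitivity does not.

## 5 Conclusions and future work

SQPCC with globally solved subproblems and a value-based multiplier update satisfies a mesh-independence principle for almost every problem of the form (1.1). Its local rate is superlinear, and no assumption on the number or type of switches is needed. Time stepping may fail to approximate derivatives, but it does approximate objective values, and these are all that the convergence proof uses.

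Three questions remain open. First, the radius and the modulus in Theorem 4.2 are not explicit, and we do not know whether a quadratic rate holds generically. Second, rigid impacts and state-dependent matrices $E$, $G$ and $D$ lie outside Proposition 2.3. Third, Proposition 4.3 rules out arbitrary local QPCC solutions, but the proof of Lemma 4.1 only needs a feasible point satisfying (4.6). A cheaper solver that guarantees this bound would inherit the convergence result.
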